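# An Unbounded Gap Between Information Gain and Communication for LOCC Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the information gain of a two-party quantum measurement gives no bound on the classical communication needed to perform it once, if the parties share randomness but no entanglement. For every $r$ we construct a measurement, implementable by local operations and classical communication (LOCC), whose information gain and amortized communication cost are at most an absolute constant. Yet every $r$-round simulation of $n$ copies has error at least $1-e^{-cn}$ in half diamond distance, with $c>0$ absolute. The gap also appears in a decision problem: there are two separable states for which a protocol of constant information gain beats every $r$-round protocol by a very small absolute constant in success probability. Hence the cost of one instance is not bounded by any function of the amortized cost, whereas in classical communication complexity the gap is at most exponential. In both examples, at any fixed error, a constant number of ebits makes constant communication sufficient. The proof combines a martingale argument with a direct product theorem and two uncertainty relations.

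## I. Introduction

The outcome of a quantum measurement is partly information about the measured system and partly noise. The problem of saying how much is information goes back to Groenewold [1]. Winter [2] solved it for many copies of a known state by determining how far the outcomes can be compressed. Berta, Renes, and Wilde [3] removed the dependence on the state. They proved that, given shared randomness, the optimal rate of classical communication for simulating a measurement $\mathcal M$ on arbitrary inputs is its *information gain*

$$I(\mathcal M)=\max_\rho I(X:R),\tag{1}$$

where $X$ is the outcome and $R$ purifies the input $\rho$.

That theorem concerns a single observer. When a system is divided between two laboratories, a measurement becomes a conversation: Alice and Bob take turns measuring their parts and announcing the results [4]. If they run many instances in parallel, they can compress each turn, and the gains of the turns add up to a bound on the cost per instance. For a single instance, this method spends at least one bit per turn, and a protocol may consist of arbitrarily many very weak measurements. This leaves a basic question:

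> *If a two-party measurement gains little information, can it be performed with little communication?*

For classical inputs the answer is yes. Information cost equals amortized communication [5], and Braverman [6] showed that a protocol of information cost $I$ can be simulated with constant error using $2^{O(I)}$ bits, however many rounds it has. Ganor, Kol, and Raz [7] proved that the exponential is necessary (see also [8]). The picture is the same for entanglement-assisted quantum protocols that compute Boolean functions of classical inputs [9–11].

These compression arguments use the inputs repeatedly, discarding failed attempts. With a quantum input, a failed attempt may destroy the very thing to be measured. We show that this obstacle cannot be circumvented.

The closest earlier results are of three kinds:

- Liu *et al.* [12] found an unbounded separation between quantum information cost and communication in the exclusion game. It requires an error that vanishes with the input length.
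- Quantum messages of bounded Holevo information can be incompressible without entanglement [13, 14]. There the information measures an entanglement-assisted rate. Both sides of our separation concern the same unassisted model.
- Exact LOCC discrimination [15] and exact state transformation [16] can require arbitrarily many rounds. Those results do not give a constant error at bounded information gain. Braverman and Schneider [17] studied the related classical problem of approaching the information complexity with few rounds.

## II. Summary of Results

Our main contribution is a negative answer to the question above. For each $r$, Theorem 6 gives an LOCC measurement on $O(\log 2r)$ qubits whose steps together gain at most $C$ bits, with $C$ independent of $r$. One can simulate $n$ copies of it with error $\varepsilon$ using

$$Cn+O\big(r\log(2r/\varepsilon)\big)$$

bits. With only $r$ rounds, however, the error is at least $1-e^{-cn}$, whatever the length of the messages. Consequently, for every fixed error below one, there are measurements of bounded amortized cost and arbitrarily large single-copy cost (Corollary 7).

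Theorem 6 uses the error criterion of [3], in which the verifier holds a reference system. Theorem 8 shows that the separation needs neither a reference system nor many outcomes. It already occurs in the minimum-error discrimination of two separable states. In that theorem the advantage over $r$-round protocols is an additive constant, independent of $r$ but extremely small, and the dimension is much larger.

Two upper bounds locate the obstruction. A protocol of bounded max-information gain can be compressed to bounded communication if it has boundedly many rounds (Proposition 5), or if a bounded amount of entanglement is supplied (Proposition 9). For one observer, shared randomness replaces entanglement at no cost in rate [3]. For two observers and a single instance, the cost of this replacement is unbounded.

The proof rests on the following idea. Start with independent inputs and follow the beliefs of someone who overhears the conversation. Alice's messages change only the belief about her input, and Bob's change only the belief about his. We construct a measurement for which any progress toward the correct final beliefs moves both of them by nearly the same amount. A simulation must then either take tiny alternating steps or reveal additional information. For classical inputs the additional information is harmless. For quantum inputs, an uncertainty relation turns it into an observable error.

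Section III fixes notation. Section IV proves the statement about beliefs, which is purely classical. Section V contains the main results, Section VI treats variations of the model, and Section VII lists open problems. Three technical lemmas are proved in the appendices.

## III. Preliminaries

**States and Distributions.** All Hilbert spaces are finite dimensional. We write $\|\cdot\|$ for the operator norm, $\overline{\mathrm{tr}}$ for the normalized trace, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity. Fidelity is concave and does not decrease under measurements or marginalization.

We identify a distribution on a finite set with its density with respect to the uniform measure $u$, so that the uniform distribution is the function $1$. Thus

$$\langle p,q\rangle=\mathbb E_u[pq],\qquad \|p-q\|_1=\mathbb E_u|p-q|,\qquad F(p,q)=\mathbb E_u\sqrt{pq},$$

and $p(S)$ is the probability of a set $S$. Information gains are in bits and $\log$ is binary. In the proofs, classical relative entropies and mutual informations are in nats, so that

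$$D(p\|q)\ge\tfrac12\|p-q\|_1^2,\qquad D(p\|q)\ge\mathbb E_u(\sqrt p-\sqrt q)^2.\tag{2}$$

**Protocols.** In an $r$-round protocol, Alice speaks in the odd rounds and Bob in the even rounds. The speaker applies a local instrument, chosen according to the earlier messages, and announces its outcome. The number of outcomes is finite but unrestricted. The speaker may keep the environment, so we can assume one Kraus operator per outcome. The output is a function of the transcript $\tau$.

Shared randomness is free. Our lower bounds concern quantities linear in the protocol, so in proving them we fix its value. The parties share no entanglement unless we say otherwise.

The effect of a history $h$ is a product $A_h\otimes B_h$. In a round of Alice we have $\sum_mA_{hm}=A_h$ and $B_{hm}=B_h$, and symmetrically for Bob.

A protocol $\mathcal P$ simulates a measurement $\mathcal M$ with *error* $\frac12\|\mathcal P-\mathcal M\|_\diamond$, where both are regarded as quantum-to-classical channels. Let $\mathrm{CC}_\varepsilon(\mathcal M)$ be the least worst-case number of bits exchanged by a simulation with error at most $\varepsilon$. The *amortized cost* is

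$$\overline{\mathrm{CC}}(\mathcal M)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\tfrac1n\mathrm{CC}_\varepsilon(\mathcal M^{\otimes n}).$$

A protocol that exchanges $b$ bits fits into $b+2$ rounds, even if its output depends on final private measurements. Round lower bounds therefore imply communication lower bounds.

**Information Gain.** For a measurement with effects $E_m$, define the max-information gain

$$I_{\max}(\mathcal M)=\log Z,\qquad Z=\sum_m\|E_m\|.$$

With $q_m=\|E_m\|/Z$, the joint state of outcome and reference satisfies

$$\omega_{XR}\le Z\,q_X\otimes\rho_R,\tag{3}$$

and hence $I(\mathcal M)\le I_{\max}(\mathcal M)$. If a protocol performs the local measurement $\mathcal M_{t,h}$ in round $t$ after history $h$, we set

$$I_{\max}(\mathcal P)=\sum_t\max_hI_{\max}(\mathcal M_{t,h}).$$

Submultiplicativity of the operator norm gives

$$\sum_\tau\|A_\tau\otimes B_\tau\|\le2^{I_{\max}(\mathcal P)}.\tag{4}$$

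So $I_{\max}(\mathcal P)$ bounds both the sum of the gains (1) of the steps and the gain of the whole measurement. Our examples keep this largest quantity bounded.

**The Induced Classical Protocol.** Suppose that Alice's space is $\mathbb C^{\mathcal X}\otimes\mathbb C^m$. We call $x\in\mathcal X$ her *label*. We write $\Pi_S$ for the projector onto the labels in $S$, and $\rho^X$ for the label distribution of a state $\rho$. Bob has labels $y\in\mathcal Y$. For each transcript with nonzero effect, put

$$p_\tau=\overline{\mathrm{tr}}A_\tau\,\overline{\mathrm{tr}}B_\tau,\quad \rho_\tau=\frac{A_\tau}{\mathrm{tr}A_\tau},\quad \sigma_\tau=\frac{B_\tau}{\mathrm{tr}B_\tau},\quad \alpha_\tau=\rho_\tau^X,\quad\beta_\tau=\sigma_\tau^Y.\tag{5}$$

Run the protocol on independent uniform labels, with the other tensor factors maximally mixed. Given the history and the labels, the law of each message depends only on the history and the speaker's label. We thus obtain a classical $r$-round protocol. Its transcript equals $\tau$ with probability $p_\tau$, and the posterior of the labels is then $\alpha_\tau\times\beta_\tau$.

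## IV. Balanced Posteriors and Bounded Interaction

We begin with a condition under which no protocol with few rounds can produce prescribed posteriors.

**Definition 1 (Balanced Family).** Let $f_w$ and $g_w$, for $w$ in a finite set $\mathcal W$, be distributions on $\mathcal X$ and $\mathcal Y$. The family is *$\delta$-balanced* if, for all $w,w'$,

$$f_w\le5,\qquad g_w\le5,\qquad\langle f_w,f_w\rangle\ge2,\qquad|\langle f_w,f_{w'}\rangle-\langle g_w,g_{w'}\rangle|\le\delta.$$

The next lemma allows the messages to violate the rules of a protocol slightly. We need this freedom for the direct product theorem.

**Lemma 2.** *Let $(f_w,g_w)$ be $\delta$-balanced with $r\delta\le\frac14$, and let $\varepsilon=10^{-3}$. Let $X,Y,M_0,\dots,M_r$ be finite random variables, and let $W$ be a function of $M_0,\dots,M_r$. Write $\alpha_t,\beta_t$ for the laws of $X,Y$ given $M_{\le t}$. Then the following four inequalities cannot all hold:*

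$$\mathbb ED(\alpha_0\|1)+\sum_{t\ge2\text{ even}}I(X:M_t|M_{<t})\le\varepsilon,\qquad\mathbb E\|\alpha_r-f_W\|_1\le\varepsilon,\tag{6}$$

$$\mathbb ED(\beta_0\|1)+\sum_{t\text{ odd}}I(Y:M_t|M_{<t})\le\varepsilon,\qquad\mathbb E\|\beta_r-g_W\|_1\le\varepsilon.\tag{7}$$

*Proof.* Assume that they do. Put $\hat f_t=\mathbb E[f_W|M_{\le t}]$ and $\hat g_t=\mathbb E[g_W|M_{\le t}]$. Evaluate all densities at uniform points that are independent of the messages and known from time zero. Then $\hat f_t,\hat g_t,\alpha_t,\beta_t$ are real martingales. With $\Delta$ denoting increments, let

$$a_t=\mathbb E(\Delta\hat f_t)^2=\mathbb E\hat f_t^2-\mathbb E\hat f_{t-1}^2,\qquad b_t=\mathbb E(\Delta\hat g_t)^2.$$

The functions $\hat f_t$ and $\hat g_t$ are mixtures with the same weights. Balance therefore gives $|\mathbb E\hat f_t^2-\mathbb E\hat g_t^2|\le\delta$, and so

$$|a_t-b_t|\le2\delta.\tag{8}$$

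By (6) and (2), $\mathbb E|\hat f_0-1|\le\mathbb E|\hat f_0-\alpha_0|+\mathbb E|\alpha_0-1|\le\varepsilon+\sqrt{2\varepsilon}$. Since $\mathbb E\hat f_0^2=1+\mathbb E[\hat f_0(\hat f_0-1)]$,

$$\sum_ta_t\ge2-1-5(\varepsilon+\sqrt{2\varepsilon})>0.77.\tag{9}$$

We now bound $s=\sum_{t\text{ even}}a_t$ by a stopping argument of the kind used for martingale transforms [18]. Let $\Sigma_t$ be the sum of $\Delta\hat f_j$ over even $j$ with $2\le j\le t$. Let $t^*$ be the first $t\ge0$ with $\alpha_t>6$ or $|\Sigma_t|>5$, and let $t^*=r$ if there is none. Then $|\Sigma_{t^*}|\le10$.

If $\alpha_t>6$, then $|\alpha_t-\hat f_t|>1$. Doob's maximal inequality, applied to $|\alpha_t-\hat f_t|$ and to $\Sigma_t^2$, gives $\Pr[t^*<r]\le\varepsilon+s/25$. A variable in $[0,5]$ has variance at most $25/4$. Hence

$$\mathbb E\sum_{t>t^*}(\Delta\hat f_t)^2=\mathbb E(\hat f_r-\hat f_{t^*})^2\le\tfrac{25}4\varepsilon+\tfrac s4.\tag{10}$$

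Put $h_t=|\sqrt{\alpha_t}-\sqrt{\alpha_{t-1}}|$. By (2) and (6), $\sum_{t\text{ even}}\mathbb Eh_t^2\le\varepsilon$. For $t\le t^*$ we have $\alpha_{t-1}\le6$, and so $|\Delta\alpha_t|\le h_t^2+2\sqrt6\,h_t$. Orthogonality of martingale increments and the Cauchy–Schwarz inequality give

$$\begin{aligned}\mathbb E\sum_{t\le t^*,\ t\text{ even}}(\Delta\hat f_t)^2&=\mathbb E[\hat f_r\Sigma_{t^*}]\le10\varepsilon+\mathbb E[\alpha_r\Sigma_{t^*}]\\&=10\varepsilon+\mathbb E\sum_{t\le t^*,\ t\text{ even}}\Delta\alpha_t\,\Delta\hat f_t\\&\le15\varepsilon+2\sqrt{6\varepsilon s}\le39\varepsilon+\tfrac s4.\end{aligned}$$

Adding (10) yields $s\le91\varepsilon$. In the same way, (7) gives $\sum_{t\text{ odd}}b_t\le91\varepsilon$. By (8),

$$\sum_ta_t\le182\varepsilon+2r\delta<0.69,$$

which contradicts (9). ∎

Next consider $k$ families $(f^i_w,g^i_w)_{w\in\mathcal W}$ on sets $\mathcal X_i,\mathcal Y_i$. From now on we fix

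$$\eta=5\cdot10^{-4},\qquad c=3\cdot10^{-8}.$$

Call a distribution on $\prod_i\mathcal X_i$ *$w$-faithful* if, for every $i$, every set $G\not\ni i$, and every value $x_G$ of positive probability, the law of $X_i$ given $x_G$ is within $\eta$ of $f^i_w$ in $\|\cdot\|_1$. The definition for Bob uses $g^i_w$.

**Theorem 3 (Direct Product).** *Suppose that all $k$ families are $\delta$-balanced with $r\delta\le\frac14$. Consider a classical $r$-round protocol on independent uniform inputs in $\prod_i\mathcal X_i$ and $\prod_i\mathcal Y_i$, with transcript probabilities $p_\tau$ and posteriors $\alpha_\tau\times\beta_\tau$. For each $\tau$, choose $w(\tau)\in\mathcal W$ and $w(\tau)$-faithful distributions $\phi_\tau$ for Alice and $\psi_\tau$ for Bob. Then*

$$\sum_\tau p_\tau\,F(\alpha_\tau,\phi_\tau)^2F(\beta_\tau,\psi_\tau)^2\le e^{-ck}.$$

*Proof.* The plan is to pass to a distribution that is close in relative entropy to both the protocol and the target, and then to apply Lemma 2 to one coordinate. The random conditioning follows the proofs of parallel repetition and direct product theorems [19, 20].

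Suppose that the sum equals $e^{-\ell}$ with $\ell<ck$. Let $F_\tau=F(\alpha_\tau,\phi_\tau)F(\beta_\tau,\psi_\tau)$, and let $M$ denote the transcript. Define three joint laws of $(M,X,Y)$:

$$P=p_\tau\alpha_\tau\beta_\tau,\qquad P'=e^\ell p_\tau F_\tau^2\,\phi_\tau\psi_\tau,\qquad\mu=e^\ell p_\tau F_\tau\sqrt{\alpha_\tau\phi_\tau}\sqrt{\beta_\tau\psi_\tau}.$$

Since $\mu^2=e^\ell PP'$,

$$D(\mu\|P)+D(\mu\|P')=\ell.\tag{11}$$

All expectations and mutual informations below refer to $\mu$. Note that under $\mu$, the inputs $X$ and $Y$ are independent given $M$.

Let $m=\lceil k/2\rceil$. Order the coordinates uniformly at random, and choose $g,h$ independently and uniformly in $\{0,\dots,m-1\}$. Let $G$ consist of the first $g$ coordinates, let $i$ be the next one, and let $H$ consist of the last $h$. These are disjoint because $2m-1\le k$. The law of $(G,i,H)$ is symmetric in $G$ and $H$. Put $M_0=(X_G,Y_H)$ and

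$$J_X=\mathbb ED(\mu_{X_i|M_0}\|1)+\sum_{t\ge2\text{ even}}I(X_i:M_t|M_0\cdots M_{t-1})+\mathbb ED\big(\mu_{X_i|MX_G}\,\big\|\,P'_{X_i|MX_G}\big).$$

Define $J_Y$ symmetrically.

Fix the order and $h$, and sum $J_X$ over $g$. Let $X^*$ denote the first $m$ coordinates of $X$. By the chain rule, the last terms add up to $\mathbb ED(\mu_{X^*|M}\|P'_{X^*|M})\le D(\mu\|P')$. The other terms add up to

$$\mathbb ED(\mu_{X^*|Y_H}\|1)+\sum_{t\ge2\text{ even}}I(X^*:M_t|Y_HM_1\cdots M_{t-1}).\tag{12}$$

We claim that (12) is at most $D(\mu\|P)$. Restrict both laws to $(Y_H,X^*,M_1,\dots,M_r)$ and expand their relative entropy in this order. The term for $X^*$ is the first term of (12). Under $P$, the inputs are independent given any history, so a message of Bob is independent of $X^*$ given $Y_H$ and the history. The term for an even round is therefore at least the corresponding mutual information in (12). All remaining terms are nonnegative, which proves the claim.

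By (11), the average of $J_X$ is at most $\ell/m$, and the same holds for $J_Y$. Some choice of $(G,i,H)$ thus has $J_X+J_Y<4c$. For this choice, the first inequalities in (6) and (7) hold for $X_i,Y_i$. Moreover $\mu_{X_i|MM_0}=\mu_{X_i|MX_G}$. By (2) and faithfulness, its expected distance from $f^i_{w(M)}$ is at most $\sqrt{8c}+\eta<10^{-3}$. The same holds for Bob, contradicting Lemma 2. ∎

**A Balanced Family.** Let $L=256r$ and $\kappa=(1-1/L)^L$, so that $0.367\le\kappa\le1/e$. Take the complete $L$-ary tree of depth $2kL$, and let $\mathcal W$ be its set of leaves. Alice owns the internal vertices of even depth, and Bob owns those of odd depth. A label $x$ of Alice specifies one *forbidden child* of each of her vertices. A label $y$ does the same for Bob.

A vertex $v$ is *safe* for $x$ if the path from the root to $v$ uses no child forbidden by $x$. Let $S_v$ be the set of such $x$, and let $T_v$ be the corresponding set for Bob.

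Cut the levels into $k$ consecutive slabs of $2L$ levels each. This splits the labels as $x=(x_1,\dots,x_k)$ and $y=(y_1,\dots,y_k)$. For a leaf $w$ we have $S_w=\prod_iS^i_w$ and $T_w=\prod_iT^i_w$, where each factor has uniform measure $\kappa$.

**Lemma 4.**

*(a) For each $i$, the uniform distributions on $S^i_w$ and $T^i_w$ form a $\frac1{4r}$-balanced family.*

*(b) For $k=1$, there are lists $\mathcal X,\mathcal Y$ of $N=\lceil3L^3\ln L\rceil$ labels each, repetitions allowed, such that (a) still holds with the labels restricted to these lists. Moreover, every $S_w$ and $T_w$ then has measure in $[\frac13,\frac12]$.*

*Proof.* Let $d$ be the depth of the last common vertex of $w$ and $w'$. A level at depth $j$ permits both paths with probability $1-1/L$ if $j<d$, with probability $1-2/L$ if $j=d$, and with probability $(1-1/L)^2$ if $j>d$. Different levels are independent.

Pair each level of Alice with the next level, which is Bob's. The two probabilities in a pair agree unless the pair contains depth $d$, and then they differ by at most $1/L$. Hence

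$$|u(S^i_w\cap S^i_{w'})-u(T^i_w\cap T^i_{w'})|\le1/L.$$

Dividing by $\kappa^2$ bounds the difference of the inner products by $9/L$. The maximum and the squared norm of each density equal $1/\kappa\in[2,3]$. This proves (a).

For (b), draw the lists at random. By Hoeffding's inequality, all the measures $u(S_w\cap S_{w'})$ and $u(T_w\cap T_{w'})$, including those with $w=w'$, are within $1/L$ of their means, except with probability at most $4L^{4L}e^{-2N/L^2}<1$.

Each inner product has the form $z_0/(z_1z_2)$, with $0\le z_0\le\min(z_1,z_2)$ and $z_1,z_2\ge\frac13$. On this convex domain the partial derivatives are at most $9$ in absolute value. Alice's and Bob's arguments differ by at most $3/L$, $2/L$, and $2/L$. The family is therefore $63/L$-balanced. ∎

## V. Interactive Measurement Compression

We first record the compression that is always possible. The method is the random sampling of outcomes used in [2]; see [21] for a one-shot treatment.

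**Proposition 5 (Achievability).** *Let $\mathcal M$ be implemented by an $r$-round protocol $\mathcal P$. For all $n\ge1$ and $0<\varepsilon<1$,*

$$\mathrm{CC}_\varepsilon(\mathcal M^{\otimes n})\le nI_{\max}(\mathcal P)+r\big(2\log(r/\varepsilon)+1\big).$$

*In particular, $\overline{\mathrm{CC}}(\mathcal M)\le I_{\max}(\mathcal P)$.*

*Proof.* Consider one instrument with Kraus operators $K_m$. Let $Z=\sum_m\|K_m\|^2$ and $q_m=\|K_m\|^2/Z$. Use shared randomness to draw $m_1,\dots,m_J$ independently from $q$, and put

$$V=\sum_{j=1}^J|j\rangle\otimes\frac{K_{m_j}}{\sqrt{Jq_{m_j}}}=U|V|,\tag{13}$$

where $U$ is an isometry (enlarge the output space if necessary). The operator $V^\dagger V$ is an average of $J$ independent operators between $0$ and $Z\mathbb 1$, each with mean $\mathbb 1$. Hence

$$\mathbb E\,(U-V)^\dagger(U-V)=\mathbb E(\mathbb 1-|V|)^2\le\mathbb E(\mathbb 1-V^\dagger V)^2\le\tfrac ZJ\,\mathbb 1.\tag{14}$$

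The speaker applies $U$, measures $j$, and sends it. Both parties record $m_j$. With $V$ in place of $U$, the average of this operation over the samples is exactly the given instrument. For any unit vector $\psi$ on the input and a reference, $\mathbb E\|V\psi\|^2=1$. The error is therefore at most

$$\tfrac12\,\mathbb E\big[\|(U-V)\psi\|\,(1+\|V\psi\|)\big]\le\sqrt{Z/J}.\tag{15}$$

Apply this to each round of the $n$-fold parallel protocol, with fresh randomness and $\log J=\lceil\log Z+2\log(r/\varepsilon)\rceil$. The quantity $\log Z$ is additive under tensor products, and the errors add up to at most $\varepsilon$. ∎

Both of our examples use the following protocol, which we call the *walk*. The parties start at the root of the tree. At each vertex, its owner announces a uniformly random child that is not forbidden. This is done coherently: the Kraus operator for a child is $(L-1)^{-1/2}$ times the projector onto the labels that permit it. After $2kL$ rounds the parties reach a leaf $w$, with overall Kraus operator

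$$(L-1)^{-kL}\,\Pi_{S_w}\otimes\Pi_{T_w}.\tag{16}$$

Each step has $L$ effects of norm at most $1/(L-1)$. So, whatever the value of $r$,

$$I_{\max}(\text{walk})\le2kL\log\tfrac L{L-1}\le3k.\tag{17}$$

### A. Measurement Simulation

**Theorem 6.** *There are absolute constants $C,c>0$ with the following property. For every $r\ge1$ there is a measurement $\mathcal M$ on two systems of dimension $O(r^3\log2r)$ such that:*

*(i) $\mathcal M$ is implemented by a $(512r+2)$-round protocol $\mathcal P$ with $I_{\max}(\mathcal P)\le C$. In particular, $I(\mathcal M)\le C$ and $\overline{\mathrm{CC}}(\mathcal M)\le C$.*

*(ii) For every $n\ge1$, every $r$-round simulation of $\mathcal M^{\otimes n}$ has error at least $1-e^{-cn}$. If the simulation may also use $Q$ ebits, its error is at least $1-4^Qe^{-cn}$.*

*Proof.* *Construction.* Take $k=1$ and the lists of Lemma 4(b). Lemma 10, applied with accuracy $\eta/6$, gives an absolute constant $K$ and an orthogonal decomposition

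$$\mathbb C^N\otimes\mathbb C^K=\mathcal V_1\oplus\dots\oplus\mathcal V_K$$

in which every unit vector of every $\mathcal V_j$ has a label distribution within $\eta/6$ of uniform.

Each party holds a copy of this space. They run the walk, and then each announces the result of measuring the projectors $P_j$ onto the subspaces $\mathcal V_j$. The outcome is $(w,j,j')$, and its effect is proportional to

$$\Pi_{S_w}P_j\Pi_{S_w}\otimes\Pi_{T_w}P_{j'}\Pi_{T_w}.$$

By (17) and Proposition 5, part (i) holds with $C=3+2\log K$.

*Converse.* Let each of the $2n$ input systems be maximally entangled with a reference. An outcome with effect $E$ then leaves the references in the state $E^T/\mathrm{tr}E$. Given an output $(w_i,j_i,j'_i)_{i\le n}$, let $\Lambda$ and $\Lambda'$ be the projectors onto

$$\bigotimes_i\Pi_{S_{w_i}}\mathcal V_{j_i}\qquad\text{and}\qquad\bigotimes_i\Pi_{T_{w_i}}\mathcal V_{j'_i}.$$

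The verifier tests the references with $(\Lambda\otimes\Lambda')^T$. The ideal measurement passes with certainty. In the notation (5), an $r$-round protocol passes with probability

$$\sum_\tau p_\tau\,\mathrm{tr}[\rho_\tau\Lambda_\tau]\,\mathrm{tr}[\sigma_\tau\Lambda'_\tau].\tag{18}$$

Fix a transcript with a nonzero term. The state $\rho'=\Lambda_\tau\rho_\tau\Lambda_\tau/\mathrm{tr}[\rho_\tau\Lambda_\tau]$ satisfies $F(\rho_\tau,\rho')^2=\mathrm{tr}[\rho_\tau\Lambda_\tau]$. If $\phi_\tau$ is its label distribution, then

$$\mathrm{tr}[\rho_\tau\Lambda_\tau]\le F(\alpha_\tau,\phi_\tau)^2.$$

We check that $\phi_\tau$ is faithful for $w=(w_1,\dots,w_n)$, where $f^i_w$ is the uniform distribution on $S_{w_i}$. After any labels of the other copies have been measured, the state of copy $i$ is still supported on $\Pi_{S_{w_i}}\mathcal V_{j_i}$. A unit vector in this subspace has label distribution $p(\,\cdot\,|S_{w_i})$ for some $p$ with $\|p-1\|_1\le\eta/6$. Its distance from $f^i_w$ is at most

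$$\frac{2\|p-1\|_1}{u(S_{w_i})}\le\eta.$$

Convexity extends this bound to mixed states, which proves faithfulness.

The same argument applies to Bob. For transcripts with a zero term, choose any faithful distributions. Theorem 3, with $n$ coordinates, now bounds (18) by $e^{-cn}$.

Finally, the state of $Q$ ebits is at most $4^Q$ times the maximally mixed state, which the parties can prepare locally. With the ebits, the probability of passing is therefore at most $4^Qe^{-cn}$. ∎

**Corollary 7.** *For every $0<\varepsilon<1$ there is a constant $C_\varepsilon$ such that $\mathrm{CC}_\varepsilon$ is unbounded on the LOCC measurements with $I(\mathcal M)\le C_\varepsilon$ and $\overline{\mathrm{CC}}(\mathcal M)\le C_\varepsilon$.*

*Proof.* Fix $n$ with $1-e^{-cn}>\varepsilon$, and regard $\mathcal M^{\otimes n}$ from Theorem 6 as one measurement. Its gain and its amortized cost are at most $Cn$, and it needs more than $r-2$ bits. ∎

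### B. State Discrimination

**Theorem 8.** *There are absolute constants $C',\varepsilon_0>0$ with the following property. For every $r\ge1$ there are two separable states $\rho_0,\rho_1$ and an $O(r)$-round protocol $\mathcal P$ with $I_{\max}(\mathcal P)\le C'$ such that, with equal priors, the probability that $\mathcal P$ identifies the state exceeds that of every $r$-round protocol by at least $\varepsilon_0$.*

Let $p$ be the success probability of $\mathcal P$. By Proposition 5, each of $n$ independent instances can be answered correctly with probability at least $p-\varepsilon_0/2$, using $C'n+O(r\log2r)$ bits in total. Reaching that probability on one instance takes more than $r-2$ bits.

*Proof.* The states combine two tests. A classical test penalizes the answer "1" heavily unless the parties have made substantial progress toward a leaf that is safe for both. A quantum test rewards this answer in proportion to the coherence between labels that survives. Attaching correlated bits to the leaves of a tree is a device from [7, 8].

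*Construction.* Let $k\ge20$ be an absolute constant, fixed at the end. Use the tree with $k$ slabs and all possible labels. Extend Alice's label to $(x,s)$ and Bob's to $(y,s')$, where $s,s'\in\{0,1\}^{\mathcal W}$.

Define a distribution $\nu$ as follows. The variables $x,y,s$ are independent and uniform. If the leaf $w$ is safe for both parties, then $s'_w=1-s_w$. The other bits of $s'$ are independent and uniform. For densities $\alpha,\beta$, write

$$\nu(\alpha,\beta)=\mathbb E_\nu[\alpha(x,s)\,\beta(y,s')].$$

Give each party the ancilla and the observable of Lemma 11, and call the observables $O_A$ and $O_B$. Let $\pi$ be the maximally mixed state of both systems. Let $\hat\nu$ be the state with classical labels distributed by $\nu$ and maximally mixed ancillas. Give Alice an additional flag qubit, put $\lambda=2^{14}3^{4k}$, and define

$$\rho_0=|0\rangle\langle0|\otimes\frac{\pi+\lambda\hat\nu}{1+\lambda},\qquad\rho_1=\frac{|0\rangle\langle0|\otimes(\mathbb 1+O_A\otimes O_B)\pi+\lambda\,|1\rangle\langle1|\otimes\pi}{1+\lambda}.$$

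Both are separable states. Indeed, $O_A$ and $O_B$ are traceless contractions, and $\mathbb 1+O_A\otimes O_B$ is the average of the two operators $(\mathbb 1\pm O_A)\otimes(\mathbb 1\pm O_B)$.

Let $E$ be the effect of the answer "1", and let $E_0,E_1$ be its diagonal blocks with respect to the flag. The success probability is

$$\frac12+\frac{\lambda\,\mathrm{tr}[E_1\pi]+\mathrm{val}}{2(1+\lambda)},\qquad\mathrm{val}=\mathrm{tr}\big[E_0\big((O_A\otimes O_B)\pi-\lambda\hat\nu\big)\big].\tag{19}$$

*Achievability.* Alice measures the flag, and the answer is "1" if the flag is 1. Otherwise the parties run the walk and announce $s_w$ and $s'_w$. At this point Alice has projected onto a set $S$ of labels of measure $\theta=\kappa^k/2$. She measures the sign of $\Pi_SO_A\Pi_S$, counting zero as positive, and Bob does likewise. They answer "1" exactly when their bits agree and their signs agree. By (17), $I_{\max}(\mathcal P)\le3k+5$.

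This protocol has $\mathrm{tr}[E_1\pi]=1$, and it never answers "1" on $\hat\nu$. By (16) and Lemma 11(a), each choice of a leaf, a common bit, and a common sign contributes at least $(L-1)^{-2kL}(\theta^{3/2}/18)^2$ to val. There are $4L^{2kL}$ choices, so

$$\mathrm{val}\ge\kappa^{-2k}\theta^3/81=\kappa^k/648.\tag{20}$$

*Converse.* Take an $r$-round protocol and fix the flag to 0. Use the notation (5) for the extended labels, and put $b_\tau=F(\alpha_\tau,1)F(\beta_\tau,1)$. By Lemma 11(b),

$$\mathrm{val}\le\sum_\tau p_\tau\max\{0,\ 64b_\tau-\lambda\,\nu(\alpha_\tau,\beta_\tau)\}.\tag{21}$$

Transcripts with $b_\tau<\kappa^{2k}$ contribute at most $64\kappa^{2k}$. Fix any other transcript with a positive term, and drop the subscript. Then $\nu(\alpha,\beta)<64/\lambda$.

Let $a=F(\alpha,1)=\mathbb E_u\sqrt\alpha$. Each of the regions $\{\sqrt\alpha<a/4\}$ and $\{\sqrt\alpha>4/a\}$ contributes at most $a/4$ to this expectation. Let $\alpha'$ be the distribution proportional to $\sqrt\alpha$ outside these regions and zero on them. Then

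$$\alpha'\le\frac{2\sqrt\alpha}a,\qquad\alpha'\le\frac{8\alpha}{a^2},\qquad\alpha'\le\frac8{a^2}\le e^{8k}.$$

Define $\beta'$ in the same way. The choice of $\lambda$ gives

$$\nu(\alpha',\beta')\le64\,\nu(\alpha,\beta)/b^2<\tfrac14.$$

By Lemma 12, there is a leaf $w$ with $\alpha'(S_w)\beta'(T_w)\ge c_1k^{-5}$.

Let $f_w,g_w$ be the uniform distributions on $S_w,T_w$, and let $\bar\alpha,\bar\beta$ be the marginals of $\alpha,\beta$ on $x,y$. By monotonicity of the fidelity,

$$F(\bar\alpha,f_w)\ge\kappa^{-k/2}\,\mathbb E_u[\sqrt\alpha\,1_{S_w}]\ge\tfrac a2\,\kappa^{-k/2}\alpha'(S_w).$$

The same holds for Bob. Therefore

$$b\le\frac{4k^5}{c_1}\,\kappa^k\,F(\bar\alpha,f_w)F(\bar\beta,g_w).\tag{22}$$

Now regard the bits $s,s'$ as part of the ancillas. Then $\bar\alpha_\tau\times\bar\beta_\tau$ are the posteriors of the induced classical protocol on $(x,y)$. The distributions $f_w,g_w$ are products over the slabs, and hence $w$-faithful. Lemma 4(a), Theorem 3, and the Cauchy–Schwarz inequality bound the average of the product of fidelities in (22) by $e^{-ck/2}$. Inserting this in (21) gives

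$$\mathrm{val}\le\kappa^k\Big(64e^{-k}+\frac{256k^5}{c_1}e^{-ck/2}\Big).$$

Fix $k$ so large that the bracket is at most $1/1296$. This choice does not depend on $r$. Comparison with (19) and (20) proves the theorem, with

$$C'=3k+5,\qquad\varepsilon_0=\frac{3^{-k}}{2592(1+\lambda)}.\qquad∎$$

## VI. Extensions and Applications

*a. Classical Inputs.* The separations disappear if the inputs are promised to be basis states $|x\rangle|y\rangle$. Let $Z=\sum_\tau\|A_\tau\otimes B_\tau\|$. The parties publicly sample $\tau$ with probability $\|A_\tau\otimes B_\tau\|/Z$. Alice accepts it with probability $\langle x|A_\tau|x\rangle/\|A_\tau\|$, and Bob does likewise. Both accept with probability $1/Z$, and in that case $\tau$ has the correct law. By (4), repeating this standard rejection step reaches error $\varepsilon$ with $O(2^{I_{\max}(\mathcal P)}\log(2/\varepsilon))$ bits.

*b. The Form of the Error Bound.* By (3), outputting a sample from $q$ without any communication simulates $\mathcal M^{\otimes n}$ with error at most $1-2^{-nI_{\max}(\mathcal M)}$. So Theorem 6(ii), without ebits, is optimal up to the constant in the exponent.

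*c. Entanglement Assistance.* Entanglement allows the rejection step to be performed coherently. This restores an exponential bound for quantum inputs.

**Proposition 9.** *Let $\mathcal M$ be implemented by a protocol with $I_{\max}(\mathcal P)\le I$ and any number of rounds. For $0<\varepsilon<1$, it can be simulated with error $\varepsilon$ using shared randomness and $O\big(2^{I/2}(I+\log(2/\varepsilon))\big)$ ebits and bits.*

*Proof.* Apply the sampling (13) once, to the operators $K_\tau=\sqrt{A_\tau}\otimes\sqrt{B_\tau}$. Here $Z\le2^I$ by (4). Let $h$ be the least odd integer $h\ge3$ with $\omega:=\sin(\pi/2h)\le Z^{-1/2}$. Then $h=O(\sqrt Z)$, and

$$\omega V=J^{-1/2}\sum_j|j\rangle\otimes a_j\otimes b_j$$

for some contractions $a_j,b_j$.

Define a unitary $\Gamma$ as follows. Alice prepares a uniform superposition of indices and applies a controlled unitary dilation of $a_j$, using one auxiliary qubit. She sends the index and the auxiliary qubits to Bob, who applies a dilation of $b_j$ and returns them. Then $\omega V$ is the block of $\Gamma$ in which all these registers start at zero and both auxiliary qubits end at zero.

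We use amplitude amplification in the following form [22, 23]. Alternating $h$ applications of $\Gamma$ and $\Gamma^\dagger$ with the reflections about the two projectors that define the block replaces each singular value $\sin\vartheta$ of the block by $\sin h\vartheta$, up to a global sign, and keeps the singular vectors. Here the reflections act only on the $\log J+2$ travelling qubits. The new block is $U\varphi(|V|)$, where $\varphi(z)=\sin(h\arcsin\omega z)$.

Since $\omega\le\frac12$, convexity of $\arcsin$ gives, for $0\le\omega z\le1$,

$$\big|h\arcsin\omega z-\tfrac\pi2\big|\le\tfrac{2\pi}3h\omega|z-1|\le\tfrac{\pi^2}3|z-1|.$$

Hence $1-\varphi(z)\le6(1-z)^2$. By (14), on any input $\psi$ the expected squared distance between the final vector and $U\psi\otimes|00\rangle$ is at most $12Z/J$. The parties finish by measuring and announcing the index. Together with (15), the error is at most $5\sqrt{Z/J}$. Take $\log J=\lceil\log(25Z/\varepsilon^2)\rceil$ and teleport all messages. ∎

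In particular, the measurements of Theorems 6 and 8 can be simulated to any fixed accuracy with a number of ebits and bits that does not depend on $r$.

## VII. Conclusion

The max-information gain of an LOCC protocol bounds its communication cost over many instances. We have shown that, without entanglement, it gives no bound at all on the cost of one instance, even for distinguishing two separable states. So there is no analogue of Braverman's compression theorem for LOCC with quantum inputs.

Several questions remain. The constant $\varepsilon_0$ in Theorem 8 is extremely small. We do not know whether two states can be almost perfectly distinguishable at bounded gain and almost indistinguishable in $r$ rounds. We have also not determined the least dimension for which Theorem 6 holds. Finally, Proposition 9 uses the max-information gain, and it would be of interest to replace it by the sum of the gains (1) of the steps.

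## Appendix A: Two Uncertainty Relations

The first lemma is a standard form of Dvoretzky's theorem [24], known in quantum information as a metric uncertainty relation [25]. We include the short proof.

**Lemma 10.** *For every $\zeta>0$ there is an integer $K$ such that, for every $N$, the space $\mathbb C^N\otimes\mathbb C^K$ is an orthogonal sum of $K$ subspaces in which every unit vector $\psi$ satisfies $\|\psi^X-1\|_1\le\zeta$.*

*Proof.* Let $U$ be a Haar random unitary, and put $\mathcal V_j=U(\mathbb C^N\otimes|j\rangle)$. By Lévy's lemma, for a fixed unit vector $v$ and a fixed set $S$ of labels,

$$\Pr\big[|\langle Uv|\Pi_S|Uv\rangle-u(S)|>\zeta/4\big]\le2e^{-c_0\zeta^2NK}$$

with an absolute constant $c_0>0$. The unit sphere of $\mathbb C^N$ has a $\frac14$-net of size at most $9^{2N}$. The norm of a Hermitian operator is at most twice the largest absolute value of its quadratic form on such a net.

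A union bound over $j$, $S$, and the net has failure probability at most $2K\cdot162^Ne^{-c_0\zeta^2NK}$. This is below one for all $N$ if $K$ is large enough. Outside the failure event, $|\psi^X(S)-u(S)|\le\zeta/2$ for all $S$ and all unit vectors $\psi\in\mathcal V_j$. ∎

**Lemma 11.** *For every $N$ there are an integer $m$ and a Hermitian contraction $O$ on $\mathbb C^N\otimes\mathbb C^m$ such that:*

*(a) for every set $S$ of labels, $\Pi_SO\Pi_S$ is traceless and $\overline{\mathrm{tr}}\,|\Pi_SO\Pi_S|\ge u(S)^{3/2}/9$;*

*(b) every state $\rho$ satisfies $|\mathrm{tr}[\rho O]|\le8F(\rho^X,1)$.*

*Proof.* A symmetric $d\times d$ matrix of independent uniform signs has norm at most $3\sqrt d$ with probability tending to one as $d\to\infty$ [26]. There are finitely many sets $S$. So for large $m'$, some symmetric sign matrix $H$ on $\mathbb C^N\otimes\mathbb C^{m'}$ satisfies $\|\Pi_SH\Pi_S\|\le3\sqrt{|S|m'}$ for all $S$. Put

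$$O=\frac{H\otimes\mathrm{diag}(1,-1)}{3\sqrt{Nm'}}.$$

Every operator $\Pi_SO\Pi_S$ is traceless, and

$$\|\Pi_SO\Pi_S\|\le\sqrt{u(S)},\qquad\overline{\mathrm{tr}}\,(\Pi_SO\Pi_S)^2=u(S)^2/9.\tag{23}$$

This shows that $O$ is a contraction and proves (a).

By concavity of the fidelity, it suffices to prove (b) for a unit vector $\psi$. Order the labels so that the corresponding components of $\psi$ have norms $a_1\ge a_2\ge\cdots$, with $a_j=0$ for $j>N$. Let $\psi_i$ be the restriction of $\psi$ to the first $2^i$ labels, and let $\psi_{-1}=0$. By (23),

$$|\langle\psi_i|O|\psi_i\rangle-\langle\psi_{i-1}|O|\psi_{i-1}\rangle|\le2\sqrt{2^i/N}\,\|\psi_i-\psi_{i-1}\|.$$

For $i\ge1$ we have $\|\psi_i-\psi_{i-1}\|\le2^{(i-1)/2}a_{2^{i-1}}$. Summing over $i$ and using $\sum_{i\ge0}2^ia_{2^i}\le2\sum_ja_j$ gives

$$|\langle\psi|O|\psi\rangle|\le(2+4\sqrt2)\,N^{-1/2}\sum_ja_j\le8F(\psi^X,1).\qquad∎$$

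## Appendix B: Finding a Safe Leaf

We use the notation of Section V B. The first step of the proof uses Shearer's inequality, in a manner similar to [8, 11].

**Lemma 12.** *There is an absolute constant $c_1>0$ such that the following holds for all $k\ge20$. Let $\alpha,\beta\le e^{8k}$ be distributions of $(x,s)$ and $(y,s')$ with $\nu(\alpha,\beta)<\frac14$. Then some leaf $w$ satisfies $\alpha(S_w)\beta(T_w)\ge c_1k^{-5}$.*

*Proof.* Draw $x$ from $\alpha$ and, independently, $y$ from $\beta$. Let $\mathcal C=\mathcal C(x,y)$ be the set of leaves that are safe for both. Let $\alpha_x$ be the law of $s$ given $x$, and let $\alpha_x^{\mathcal C}$ be its marginal on $\mathcal C$. Let $\beta_y^{\mathcal C}$ be the corresponding marginal of the bitwise complement of $s'$.

Any two distributions satisfy $\langle p,q\rangle\ge F(p,q)^2\ge1-\|p-q\|_1$. The definition of $\nu$ therefore gives

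$$\tfrac14>\nu(\alpha,\beta)=\mathbb E\langle\alpha_x^{\mathcal C},\beta_y^{\mathcal C}\rangle\ge1-\mathbb E\|\alpha_x^{\mathcal C}-1\|_1-\mathbb E\|\beta_y^{\mathcal C}-1\|_1.$$

The rest of the argument is symmetric in the parties, so we may assume that

$$\mathbb E\|\alpha_x^{\mathcal C}-1\|_1>\tfrac38.\tag{24}$$

Put $\gamma=1/(1024k)$. Call a leaf $w$ *heavy* if $\beta(T_w)\ge\gamma$. Call $x$ *exposed* if some heavy leaf is safe for $x$.

*Step 1: $x$ is exposed with probability at least $\frac18$.* Order the leaves. The chain rule and convexity give

$$D(\alpha_x^{\mathcal C}\|1)\le\sum_{w\in\mathcal C}\mathbb E_{s\sim\alpha_x}D\big(\alpha_x(s_w|s_{<w})\,\big\|\,1\big),$$

and the same sum over all leaves equals $D(\alpha_x\|1)$. If $x$ is not exposed, each leaf lies in $\mathcal C$ with probability at most $\gamma$ over $y$. Hence $\mathbb E_yD(\alpha_x^{\mathcal C}\|1)\le\gamma D(\alpha_x\|1)$.

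Also $\mathbb E_xD(\alpha_x\|1)\le D(\alpha\|1)\le8k$. By (2), the labels that are not exposed contribute at most $\sqrt{16k\gamma}=\frac18$ to (24). Distances are at most 2, so the claim follows.

*Step 2: the heavy leaves lie in few subtrees.* Let $g$ be the least integer with $\kappa^g\le\gamma e^{-2}$. Then $g\le\ln(1024k)+3\le k$ and $\kappa^g\ge\gamma/23$. Let $v_1,\dots,v_J$ be the distinct ancestors of heavy leaves at depth $2(k-g)L$, and choose a heavy leaf $w_j$ below each $v_j$.

Consider the events that the path from $v_j$ to $w_j$ uses no child forbidden by $y$. Under the uniform measure they are independent, each with probability $\kappa^g$. Under $\beta$ they have probabilities $p_j\ge\gamma$. Relative entropy with respect to a product measure is superadditive, and $(1-p)\ln(1-p)\ge-p$. Therefore

$$8k\ge D(\beta\|1)\ge\sum_j\Big(p_j\ln\frac{p_j}{\kappa^g}-p_j\Big)\ge J\gamma.$$

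*Step 3: choice of the leaf.* Every exposed $x$ lies in some $S_{v_j}$. By Steps 1 and 2, some $v=v_j$ satisfies $\alpha(S_v)\ge\gamma/(64k)$. It also satisfies $\beta(T_v)\ge\gamma$.

For fixed $x$ and $y$, a uniformly random path from $v$ to a leaf avoids all forbidden children with probability exactly $\kappa^{2g}$. Averaging over the leaves $w$ below $v$ thus gives

$$\mathbb E_w[\alpha(S_w)\beta(T_w)]=\kappa^{2g}\alpha(S_v)\beta(T_v)\ge\frac{\gamma^4}{23^2\cdot64k}.$$

The right-hand side is an absolute constant times $k^{-5}$. ∎
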